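# Crosstalk Characterization beyond Graph Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driving a two-qubit gate can disturb the qubits next to it, and crosstalk-aware compilers need to know by how much. The required experiments are usually scheduled by coloring an interference graph. On a chip of maximum degree $\Delta$, this can take order $\Delta^3$ experiments. However, a coloring drives each gate only once and never exposes a qubit to two gates at a time. Here, we drop both restrictions and ask how many experiments are necessary when the contributions of different gates add up. We show that the worst case is $\Delta^2+\Delta\ln\Delta+O(\Delta\ln\ln\Delta)$. On every chip, the optimum exceeds an explicit clique bound by only $O(\Delta\ln\Delta)$. The lower-order term is governed by dominating sets. For regular triangle-free chips with at most $e^{\sqrt\Delta}$ qubits and fractional domatic number $f$, the optimum is $\Delta(\Delta-1)+\Theta(\Delta^2/f)$. Furthermore, under noise of constant variance, $(1+\varepsilon)\Delta^2$ experiments give estimates whose variance is smaller by a factor of order $\Delta$ than under any coloring. Finally, we give exactly optimal schedules in closed form for the seven bivariate bicycle architectures of Bravyi et al.

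## 1 Introduction

In superconducting processors, a two-qubit gate may raise the error rate of a neighboring qubit, called a spectator. This effect can be measured by benchmarking the spectator while the gate is driven [1], and compilers can use such data to avoid harmful combinations [2, 3]. Since noise drifts, the measurements are repeated regularly. Their number grows quickly with the degree of the coupling graph. At the same time, high-rate error-correcting codes call for graphs of larger degree and with long-range couplers [4].

**Existing scheduling methods.** Murali et al. [2] pack distant gates into common experiments with a randomized heuristic. Wagner, Egger and Liers [3] compute optimal colorings of an interference graph. They obtain 6 experiments for heavy-hexagonal lattices, 16 for square grids and, after hours of integer programming, 36 for the smallest architecture of Ref. [4]. Brown and Lidar [5] combine colorings with dynamical decoupling to measure static couplings. The coloring number of Ref. [3] is the distance-3 chromatic index of the coupling graph. It can have order $\Delta^3$, and order $\Delta^3/\ln\Delta$ even at large girth [6]. Randomized schedules are used to detect crosstalk [7] and to resolve collisions in radio networks [8].

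**Existing methods based on linear inversion.** Measuring sums and then solving a linear system is the principle of weighing designs [9]. In noise characterization, it is commonly applied to random circuits [10, 11]. The closest mathematical precedent we know is the estimation of sparse Jacobians. There, direct methods lead to a coloring problem [12], whereas elimination needs only as many evaluations as a row has nonzero entries [13]. However, that result perturbs all inputs at once by arbitrary real amounts and observes all outputs. On a chip, the driven gates form a matching, and a qubit cannot be a spectator while one of its own gates is driven. A similar constraint arises for half-duplex radios, which Refs. [14, 15] address with sparse on-off signatures. We know of no work that determines the number of experiments under these two constraints.

**Our contribution.** We ask whether an optimal coloring is a shortest way to characterize a chip, and what replaces it if it is not. We assume that crosstalk is additive, as it is in the routing objective of Ref. [3]. Let $\tau(H)$ be the least number of experiments that determines all crosstalk coefficients of a coupling graph $H$. For large $\Delta$, we prove

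$$
\Delta^2+\Delta\ln\Delta-3\Delta\ln\ln\Delta-2\Delta\;\le\;\max_H\tau(H)\;\le\;\Delta^2+\Delta\ln\Delta+O(\Delta),\tag{1}
$$

where $H$ ranges over all graphs of maximum degree $\Delta$. Thus, optimal colorings can be too long by a factor of $(1-o(1))\Delta$. For every individual graph, we determine $\tau$ up to an additive $O(\Delta\ln\Delta)$. For regular triangle-free graphs with at most $e^{\sqrt\Delta}$ vertices, we determine $\tau-\Delta(\Delta-1)$ up to a constant factor. We also characterize the regular triangle-free graphs with $\tau=\Delta^2$. In particular, the three values of Ref. [3] remain optimal among all schedules. Finally, we show that a saving over colorings remains when measurements are noisy and when additivity fails.

**Structure.** Section 2 defines the model, treats the case of equality and proves the lower bounds. Section 3 constructs the schedules. Section 4 covers statistical noise and non-additive crosstalk, and Section 5 concludes.

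## 2 Limits of Crosstalk Characterization

We first express characterization as a rank condition at each qubit. Counting rows then gives two lower bounds, one from cliques and one from dominating sets.

### 2.1 Schedules and Design Matrices

Let $H=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$, in which every component has at least three vertices. Vertices are qubits and edges are gates. For a qubit $k$ with neighborhood $N(k)$, let $F_k$ be the set of gates with an endpoint in $N(k)$. Let $E_k\subseteq F_k$ consist of those that do not contain $k$. These are the gates of which $k$ is a spectator.

Two gates *interfere* if they lie in a common $F_k$. We write $\chi(H)$ for the chromatic number of this interference graph [3]. Each $F_k$ is a clique in it, and we set

$$
m(H)=\max_k|F_k|\le\Delta^2 .
$$

A gate lies in at most $2\Delta$ of these cliques, so greedy coloring gives $\chi(H)\le2\Delta^3$.

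An *experiment* is a matching $M\subseteq E$ of driven gates. A qubit is *idle* if $M$ does not cover it. Each idle qubit $k$ is benchmarked and reports the increase of its decay rate over the undriven baseline,

$$
y_k(M)=\sum_{g\in M\cap E_k}\kappa_{g,k}.\tag{2}
$$

The coefficients $\kappa_{g,k}$ are unknown. Equation (2) holds, for example, if each driven gate adds an independent depolarizing channel on its spectators. The baseline is a single experiment shared by all methods, and we do not count it.

A *schedule* is a sequence of experiments $M_1,\dots,M_T$. Its *design matrix* at $k$ is $A_k\in\{0,1\}^{T\times E_k}$. Row $t$ is the indicator vector of $M_t\cap E_k$ if $k$ is idle in $M_t$, and is zero otherwise. The schedule determines all coefficients if and only if every $A_k$ has full column rank over $\mathbb R$. We then call it *complete*, and $\tau(H)$ is the least length of a complete schedule.

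Every gate has a spectator and must therefore be driven at least once. Hence, qubit $k$ is covered in at least $\deg k$ experiments and idle in at least $|E_k|$ others. On the other hand, the classes of a coloring form a complete schedule. Thus,

$$
m(H)\le\tau(H)\le\chi(H).\tag{3}
$$

The second inequality is already strict for the cycle with consecutive gates $g_1,\dots,g_7$. All gates interfere, so $\chi=7$. However, in the schedule

$$
\{g_1\},\ \{g_2\},\ \{g_3,g_7\},\ \{g_4,g_7\},\ \{g_5\},\ \{g_6\},
$$

the two columns of each $A_k$ are nonzero and distinct, so $\tau\le6$.

### 2.2 Exactly Optimal Schedules via Graph Covers

The heavy-hexagonal lattice has $m=6$. By (3), the coloring of Ref. [3] is therefore a shortest schedule. We now turn to $\Delta$-regular triangle-free graphs, where $|F_k|=\Delta^2$ and $|E_k|=\Delta(\Delta-1)$ for all $k$. We say that $H$ *covers* a graph if there is a vertex map $\pi$ to it that sends each $N(k)$ bijectively onto $N(\pi(k))$. Lifting along covers is a standard way to construct perfect codes, see e.g. Ref. [16].

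**Lemma 1.** *Let $H$ be $\Delta$-regular and triangle-free. Then $\tau(H)=\Delta^2$ if and only if $\chi(H)=\Delta^2$. Both hold if $H$ covers $K_{\Delta,\Delta}$.*

*Proof.* One implication follows from (3). For the other, take a complete schedule of length $\Delta^2$. Each qubit is idle at least $\Delta(\Delta-1)$ times, so each gate is driven exactly once. The columns of $A_k$ then have at most one nonzero entry. Being independent, they are distinct unit vectors. Hence, the gates of $F_k$ lie in different experiments, and the schedule is a coloring.

If $H$ covers $K_{\Delta,\Delta}$, color each gate by its image. The set $N(k)$ maps bijectively onto one side of $K_{\Delta,\Delta}$, so $F_k$ maps bijectively onto all $\Delta^2$ edges. ∎

For the square lattice, $(i,j)\mapsto i+3j \bmod 8$ is a cover of the graph $K_{4,4}$ on even and odd residues. This gives 16 experiments.

A bivariate bicycle architecture [4] is specified by a group $\Gamma=\mathbb Z_\ell\times\mathbb Z_{\ell'}$ and three-element sets $P,Q\subseteq\Gamma$. It has qubits $\mathsf X_u,\mathsf Z_u,\mathsf L_u,\mathsf R_u$ for $u\in\Gamma$. For $p\in P$ and $q\in Q$, qubit $\mathsf X_u$ is adjacent to $\mathsf L_{u+p}$ and $\mathsf R_{u+q}$, while $\mathsf Z_u$ is adjacent to $\mathsf L_{u-q}$ and $\mathsf R_{u-p}$. Ref. [17] uses covers between such graphs to construct codes.

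In all seven examples of Ref. [4, Table 3], both $\ell$ and $\ell'$ are divisible by three. Thus, $\psi(i,j)=i+j\bmod3$ is a homomorphism. The coordinate sums of $P$ and of $Q$ always form one of the sets

$$
\{3,1,2\},\ \{9,1,2\},\ \{0,2,7\},\ \{3,2,7\},\ \{3,25,26\},\ \{3,10,17\},\ \{5,3,19\}.
$$

Each is a full residue system modulo three. Keeping the letter of a qubit and applying $\psi$ to its index is therefore a cover of $K_{6,6}$. Consequently, $\tau=\chi=36$ for all seven architectures.

### 2.3 Lower Bounds via Dominating Sets

A qubit learns nothing from an experiment if it is covered, or if no gate next to it is driven. In general, these two losses cannot both be made negligible.

A set $D\subseteq V$ is *dominating* if it meets $N(k)\cup\{k\}$ for every $k$. The *fractional domatic number* $f(H)$ is the largest $f$ for which some random dominating set contains each vertex with probability at most $1/f$. Taking expectations shows that $f\le\Delta+1$ and that some dominating set has at most $n/f$ vertices.

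**Lemma 2.** *If $H$ is $\Delta$-regular and triangle-free, then $\tau(H)\ge\Delta(\Delta-1)\bigl(1+1/f(H)\bigr)$.*

*Proof.* Take a complete schedule of length $T$. Let $D_t$ be the set of qubits $k$ for which row $t$ of $A_k$ is zero. It contains all qubits covered by $M_t$, and every qubit outside $D_t$ has a covered neighbor. Thus, $D_t$ is dominating. Each $A_k$ has at least $\Delta(\Delta-1)$ nonzero rows, so each qubit lies in at most $T-\Delta(\Delta-1)$ of these sets. Choosing $t$ uniformly at random gives $T-\Delta(\Delta-1)\ge T/f\ge\Delta(\Delta-1)/f$. ∎

The proof only counts nonzero rows, so varying the drive amplitudes would not help. We apply it to random regular graphs. Graphs with no small dominating sets [18] and with large distance-3 chromatic index [6] are known. We repeat the usual first-moment arguments to get both properties with explicit error terms.

**Theorem 3.** *For every large $\Delta$, there are arbitrarily large $\Delta$-regular bipartite graphs with*

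$$
\tau(H)\ge\Delta^2+\Delta\ln\Delta-3\Delta\ln\ln\Delta-2\Delta
\qquad\text{and}\qquad
\chi(H)\ge\frac{\Delta^3}{7\ln\Delta}.
$$

*Proof.* Join two sets of $\nu$ vertices by $\Delta$ independent uniform perfect matchings, and let $\nu\to\infty$ with $\Delta$ fixed. The result is simple with probability tending to $e^{-\Delta(\Delta-1)/2}>0$ [19].

Fix a set $S$ of $s=a\nu$ vertices on one side. Its images under the matchings are independent uniform $s$-sets. A set that contains each vertex independently with probability $a$ has size $s$ with probability at least $1/(\nu+1)$. Hence, at the cost of a factor $(\nu+1)^\Delta$ in any probability, we may treat the numbers of edges from $S$ to the opposite vertices as independent $\mathrm{Bin}(\Delta,a)$ variables.

First, let $s=\lfloor\nu(\ln\Delta-3\ln\ln\Delta)/\Delta\rfloor$. A dominating set of size at most $2s$ extends to one with $s$ vertices on one side and $2s$ on the other. Such a set exists with probability at most

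$$
2(\nu+1)^\Delta\exp\Bigl(\nu\bigl[3a\ln(e/a)-(1-2a)(1-a)^\Delta\bigr]\Bigr).
$$

As functions of $\Delta$, the two terms in square brackets are $O(\ln^2\Delta/\Delta)$ and $(1+o(1))\ln^3\Delta/\Delta$. The probability thus tends to zero with $\nu$. If there is no such set, then $1/f\ge a$, and Lemma 2 gives the bound on $\tau$.

Second, let $s=\lfloor7\nu\ln\Delta/\Delta^2\rfloor$. A color class with at least $s$ gates yields $s$ vertices on one side, no two of which have a common neighbor. Such vertices exist with probability at most

$$
(\nu+1)^\Delta\exp\Bigl(\nu\bigl[a\ln(e/a)-\Pr(\mathrm{Bin}(\Delta,a)\ge2)\bigr]\Bigr).
$$

Here, $a\ln(e/a)\le2a\ln\Delta$, while the second term is $(\tfrac12+o(1))\Delta^2a^2\ge3a\ln\Delta$. This probability also tends to zero. If there are no such vertices, then $\chi\ge\Delta\nu/s$. ∎

## 3 Experiment Scheduling via Sparse Random Matrices

We now construct complete schedules in two stages. The first stage drives few gates per experiment, so that qubits are rarely covered, and nearly reaches full rank. The second stage removes the remaining kernels. We control kernels by their expected size over $\mathbb F_2$, a standard method for sparse random matrices [20, 21].

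Let $K_k$ be the kernel of $A_k$ over $\mathbb F_2$. If all $K_k$ are trivial, the schedule is complete, because an odd minor is nonzero. We write $|x|$ for the Hamming weight and set $\alpha=1/200$. A vector is *light* if $0<|x|\le\alpha\Delta$ and *heavy* if $|x|>\alpha\Delta$. All implied constants in this section are absolute. Since $\tau\le2\Delta^3$, we may assume that $\Delta$ is large.

We use the symmetric Lovász local lemma [22] in the following form. Attach independent random variables to the vertices and edges of $H$. For each $k$, consider a bad event determined by the variables on the vertices within distance two of $k$ and on their incident edges. If every bad event has probability $p=O(\Delta^{-6})$, then some outcome avoids all of them. Indeed, events at distance greater than five share no variable, and $ep(\Delta^5+1)\le1$.

### 3.1 Approaching the Clique Bound

A *random experiment of density $q$* is generated as follows. Each gate is marked independently with probability $q$ and tosses a fair coin. It is driven if it is marked, its coin shows heads, and no adjacent gate is marked.

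**Lemma 4.** *Let $3\Delta q\le1$, and let $r$ be the row that a random experiment of density $q$ adds to $A_k$. For every $x\in\mathbb F_2^{E_k}$,*

$$
\Pr(r\cdot x=1)\ge\tfrac12\bigl(1-e^{-q|x|}\bigr)(1-3\Delta q).
$$

*Proof.* Some gate in the support of $x$ is marked with probability at least $1-e^{-q|x|}$. Condition on $g$ being the first such gate in a fixed order. Every other gate is still marked with probability at most $q$. Thus, with probability at least $1-3\Delta q$, no gate adjacent to $g$ or containing $k$ is marked. In that case $k$ is idle, and the coin of $g$ makes $r\cdot x$ uniform. ∎

This provides the second stage of all constructions in this section.

**Lemma 5.** *A schedule with $\dim K_k\le d$ for all $k$ can be completed by $O(d+\Delta\ln\Delta)$ further experiments. If no $K_k$ contains a light vector, then $O(d+\ln\Delta)$ further experiments suffice.*

*Proof.* Append $s$ independent random experiments of density $1/(6\Delta)$. We use Lemma 4 and the inequality $1-e^{-u}\ge u/2$ for $0\le u\le1$. A vector $x\in K_k$ stays in the kernel with probability at most $\exp(-s\min\{|x|,\Delta\}/(48\Delta))$. There are at most $\Delta^{2w}$ vectors of weight $w$. Hence, some nonzero vector stays with probability at most

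$$
2^de^{-s/48}+\sum_{1\le w<\Delta}\bigl(\Delta^2e^{-s/(48\Delta)}\bigr)^w .
$$

This is at most $\Delta^{-6}$ for $s\ge48(d+9\Delta\ln\Delta)$. Without light vectors, the probability is at most $2^de^{-\alpha s/48}$, and $s\ge48(d+6\ln\Delta)/\alpha$ suffices. In both cases, the local lemma applies. ∎

**Theorem 6.** *Every graph satisfies $m(H)\le\tau(H)\le m(H)+O(\Delta\ln\Delta)$.*

*Proof.* Write $m=m(H)$ and $q=10\ln m/m$, and note that $\Delta\le m\le\Delta^2$. If $3\Delta q>1$, then $m=O(\Delta\ln\Delta)$, and we apply Lemma 5 to the empty schedule.

Otherwise, take $m$ independent random experiments of density $q$. By Lemma 4, a row is orthogonal to a given vector of weight $w$ with probability at most $(1+e^{-qw}+3\Delta q)/2$. Therefore,

$$
\mathbb E|K_k|\le e^{3\Delta qm}\sum_{w=0}^m\binom mw\Bigl(\frac{1+e^{-qw}}2\Bigr)^m .
$$

A term with $qw\le1$ is at most $m^we^{-qwm/4}\le1$. A term with $qw>1$ and $w\le m/10$ is at most $e^{0.33m}e^{-0.37m}\le1$. For $w>m/10$, we have $e^{-qw}\le1/m$, so these terms sum to at most $e$. It follows that $\mathbb E|K_k|\le(m+4)m^{30\Delta}$.

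By Markov's inequality and the local lemma, some outcome has $\dim K_k=O(\Delta\ln\Delta)$ for all $k$. Lemma 5 completes this schedule. ∎

### 3.2 The Worst-Case Overhead

To find the constant in front of $\Delta\ln\Delta$, we must control how often each qubit is covered. By Vizing's theorem, we can partition $E$ into $\Delta+1$ matchings. The *cells* of such a matching are its edges and the single vertices that it does not cover. They partition $V$.

Each matching receives a *block* of $R\ge\Delta$ experiments, and each of its cells $z$ receives a word $W_z\in\mathbb F_2^R$. An edge $z$ is driven in experiment $t$ of its block if $W_z(t)=1$. Words of single vertices have no effect and only simplify the analysis.

Fix a qubit $k$ and a block $c$. Let $z_0$ be the cell containing $k$, and let $z_1,\dots,z_h$ be the other cells that meet $N(k)$. Then $h\le\Delta$. Qubit $k$ is idle at all positions in $I=\{t:W_{z_0}(t)=0\}$. Let $B_{k,c}$ be the matrix whose columns are $W_{z_1},\dots,W_{z_h}$, restricted to $I$.

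The matrix $A_k$ is block diagonal. On the rows $I$, its block $c$ equals $B_{k,c}$ with the columns of single vertices removed. Let $X_{k,c}$ be one plus the number of heavy vectors in $\ker B_{k,c}$. If no $\ker B_{k,c}$ contains a light vector, then neither does $K_k$, and

$$
|K_k|\le\prod_cX_{k,c}.\tag{4}
$$

Our words contain sums of random unit vectors, for which we need two estimates.

**Lemma 7.** *Let $Z$ be the sum of $s\ge1$ independent uniform unit vectors in $\mathbb F_2^R$. Let $I$ be a set of $R-b$ positions, and let $y\in\mathbb F_2^I$. Then*

$$
\Pr(Z|_I=y)\le\min\Bigl\{\bigl(b/R+\sqrt{s/R}\bigr)^s,\ \ 2^{1-|I|}\bigl(1+e^{-2s/R}\bigr)^{|I|}\Bigr\}.
$$

*Proof.* For $u$ supported on $I$, we have $\mathbb E(-1)^{u\cdot Z}=(1-2|u|/R)^s$. By Fourier inversion, the probability is at most $\mathbb E|1-2J/R|^s$, where $J\sim\mathrm{Bin}(|I|,\frac12)$.

We can write $1-2J/R=(b+S)/R$, where $S$ is a sum of $|I|$ independent uniform signs. Khintchine's inequality $(\mathbb E|S|^s)^{1/s}\le\sqrt{s|I|}$ and Minkowski's inequality give the first bound. The second follows by taking expectations in $|1-2J/R|^s\le e^{-2sJ/R}+e^{-2s(|I|-J)/R}$. ∎

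A constant number of random unit vectors per word already excludes light kernel vectors.

**Lemma 8.** *Let $W_z=U_z+W'_z$. Suppose that the $W'_z$ are fixed words of weight at most $\sqrt\Delta/2$, and that the $U_z$ are independent sums of $20$ uniform unit vectors. For each $k$, the probability that some $\ker B_{k,c}$ contains a light vector is $O(\Delta^{-8})$.*

*Proof.* Fix $c$ and condition on $U_{z_0}$. Then $b=R-|I|\le\sqrt R$. For $|x|=w$, the equation $B_{k,c}x=0$ prescribes a sum of $20w$ random unit vectors on $I$. By the first bound of Lemma 7, it holds with probability at most $(80w/\Delta)^{10w}$. There are at most $(e\Delta/w)^w$ such vectors $x$. Hence, the probability for block $c$ is at most

$$
\sum_{1\le w\le\alpha\Delta}\bigl(80e\,(80w/\Delta)^9\bigr)^w\le\sum_{w\ge1}80e\,(80w/\Delta)^9\,2^{1-w}=O(\Delta^{-9}),
$$

where we used $80e(80\alpha)^9<1/2$. Summing over the blocks gives the claim. ∎

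**Theorem 9.** *Every graph satisfies $\tau(H)\le\Delta^2+\Delta\ln\Delta+O(\Delta)$.*

*Proof.* Set $L=\lceil\ln\Delta\rceil$ and $R=\Delta+L$. Let each word be an independent sum of $L$ uniform unit vectors. Lemma 8 applies after conditioning on all but $20$ summands of each word.

Next, we count heavy kernel vectors. Given $W_{z_0}$, the set $I$ has at least $\Delta$ positions. We apply the second bound of Lemma 7 to exactly $\Delta$ of them and obtain

$$
\mathbb EX_{k,c}\le1+2\sum_{w>\alpha\Delta}2^{-\Delta}\binom\Delta w\exp\bigl(\Delta e^{-2Lw/R}\bigr).
$$

If $w\ge(\frac12-\frac1L)\Delta$, then $2Lw/R\ge L-3$. These terms add at most $\exp(e^3)$ to the sum. The other terms satisfy $2Lw/R\ge\alpha L$. By Hoeffding's inequality, they add at most $\exp(\Delta^{1-\alpha}-2\Delta/L^2)=o(1)$. Thus, $\mathbb EX_{k,c}\le C$ for an absolute constant $C$.

The blocks are independent. By Markov's inequality, $\prod_cX_{k,c}$ exceeds $(2C)^{\Delta+1}$ with probability at most $2^{-\Delta-1}$. The local lemma and (4) now give an outcome in which every $K_k$ has dimension $O(\Delta)$ and contains no light vector. By Lemma 5,

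$$
\tau(H)\le(\Delta+1)(\Delta+L)+O(\Delta).\qquad∎
$$

Theorems 3 and 9 prove (1). The schedules of Theorems 6 and 9 can also be found in expected polynomial time. To this end, sample both stages together and use $K_k\ne\{0\}$ as the bad event at $k$. It has probability $O(\Delta^{-6})$ and can be tested by Gaussian elimination, so the algorithm of Moser and Tardos [23] applies.

### 3.3 Overhead Reduction via Fractional Domination

The term $\Delta\ln\Delta$ is the price of dominating a graph with independently chosen vertices. If the graph has better dominating sets, we can build the words from those instead. Two independent dominating sets per experiment, together with some noise, are enough to match Lemma 2 up to a constant factor.

**Theorem 10.** *If $n\le e^{\sqrt\Delta}$, then $\tau(H)\le\Delta^2+O(\Delta^2/f(H))$. If $H$ is also $\Delta$-regular and triangle-free, then*

$$
\tau(H)=\Delta(\Delta-1)+\Theta\bigl(\Delta^2/f(H)\bigr).
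$$

*Proof.* The second claim follows from the first, Lemma 2 and $f\le\Delta+1$. For the first, set $\lambda=(\Delta+1)/f\ge1$. We have to show that $\tau\le\Delta^2+O(\lambda\Delta)$. By Theorem 9, we may assume $\lambda<\ln\Delta$.

Let $D$ be a random dominating set that contains each vertex with probability at most $\lambda/\Delta$. Set $R=\Delta$ and $\rho=400\lambda/\Delta$. For each position $t$ of each block, draw independent copies $D_t,D'_t$ of $D$. For each cell $z$, draw an independent bit $\xi_z(t)$ with mean $\rho$. Define

$$
W'_z(t)=\mathbf 1[z\cap D_t\ne\emptyset]+\mathbf 1[z\cap D'_t\ne\emptyset]+\xi_z(t)\pmod 2,
$$

and let $W_z=U_z+W'_z$ with independent $U_z$ as in Lemma 8.

The entries of a word $W'_z$ are independent, and each equals one with probability at most $\eta=404\lambda/\Delta$. By the Chernoff bound, $|W'_z|>\sqrt\Delta/2$ has probability $\exp(-\Omega(\sqrt\Delta\ln\Delta))$. There are at most $n(\Delta+1)$ cells. Hence, with probability $1-o(1)$, all words $W'_z$ satisfy the assumption of Lemma 8.

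Next, we bound $\mathbb EX_{k,c}$. For $x\in\mathbb F_2^h$, define

$$
\varphi(x)=\mathbb E\,(-1)^{\sum_jx_j\mathbf 1[z_j\cap D\ne\emptyset]} .
$$

The bit $\sum_jx_jW'_{z_j}(t)$ has bias $\varphi(x)^2(1-2\rho)^{|x|}$. For heavy $x$, this is at most $\theta\varphi(x)^2$, where

$$
\theta=e^{-4\lambda}\le\frac1{32\lambda^2}.
$$

Condition on all $U_z$, and choose $\Delta-20$ positions outside the support of $U_{z_0}$. At each of them, $B_{k,c}x=0$ requires that $W'_{z_0}(t)=1$ or that the above bit takes a prescribed value. These events are independent, and each has probability at most $\eta+(1+\theta\varphi(x)^2)/2$. Summing over heavy $x$ and using $h\le\Delta$ gives

$$
\mathbb EX_{k,c}\le1+2^{20}e^{2\eta\Delta}\;\mathbb E_x\exp\bigl(\Delta\theta\varphi(x)^2\bigr),\tag{5}
$$

where $x$ is now uniform in $\mathbb F_2^h$.

The mean $\mu=\mathbb E_x\varphi(x)$ is the probability that $D$ meets none of $z_1,\dots,z_h$. Since $D$ is dominating, it must then meet $z_0$. Therefore, $0\le\mu\le2\lambda/\Delta$. Moreover, flipping $x_j$ changes $\varphi(x)$ by at most $2\Pr(z_j\cap D\ne\emptyset)\le4\lambda/\Delta$. For $Y=\varphi(x)-\mu$, the bounded differences inequality [24] yields

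$$
\Pr(|Y|\ge u)\le2\exp\bigl(-\Delta u^2/(8\lambda^2)\bigr).
$$

Integrating this tail gives $\mathbb E_x\exp(\Delta Y^2/(16\lambda^2))\le3$. Furthermore,

$$
\Delta\theta\varphi(x)^2\le2\Delta\theta\,(Y^2+\mu^2)\le\frac{\Delta Y^2}{16\lambda^2}+\frac1{4\Delta}.
$$

The last expectation in (5) is thus at most $4$, and $\mathbb EX_{k,c}=e^{O(\lambda)}$. By independence of the blocks, $\mathbb E\prod_cX_{k,c}\le e^{C\lambda\Delta}$ for an absolute constant $C$.

Finally, we fix the randomness in two steps. By Markov's inequality and a union bound over the $n$ qubits, there is a choice of the $W'_z$ that satisfies the assumption of Lemma 8 and

$$
\mathbb E\Bigl[\prod_cX_{k,c}\Bigm|W'\Bigr]\le e^{C\lambda\Delta+\Delta}\qquad\text{for all }k.
$$

Only the local variables $U_z$ remain random. The product exceeds $e^{C\lambda\Delta+2\Delta}$ with probability at most $e^{-\Delta}$. By Lemma 8, the local lemma and (4), there is an outcome in which every $K_k$ has dimension $O(\lambda\Delta)$ and contains no light vector. Lemma 5 completes these $\Delta(\Delta+1)$ experiments with $O(\lambda\Delta)$ further ones. ∎

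As an example, consider the incidence graph of a projective plane of order $\Delta-1$. Any two points lie on a common line, so all gates interfere. The points of a line, together with the lines through a point, form a dominating set. Choosing the line and the point uniformly shows that $f\ge\Delta-1$. Hence,

$$
\chi(H)=\Delta^3-\Delta^2+\Delta,\qquad\text{whereas}\qquad\tau(H)=\Delta^2+O(\Delta).
$$

## 4 Robustness of Short Schedules

So far, we assumed that (2) holds exactly. We now consider noisy reports and then responses that are not additive.

### 4.1 Statistical Precision

Suppose that the baselines are known and that the reports carry independent centered errors of equal variance $\sigma^2$. The least-squares estimate at qubit $k$ then has covariance $\sigma^2(A_k^\top A_k)^{-1}$. For a coloring, each coefficient has variance $\sigma^2$. One might expect shorter schedules to be less precise, but a small surplus of experiments makes them more precise.

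We use a theorem of Tikhomirov [25]. For $\delta>1$ and $\beta>0$, there are $u,v,N_0>0$ with the following property. Let $N\ge\max\{N_0,\delta N'\}$, and let $G$ be an $N\times N'$ matrix with independent, identically distributed entries. If $\sup_y\Pr(|G_{11}-y|\le1)\le1-\beta$, then the smallest singular value of $G$ exceeds $u\sqrt N$ with probability at least $1-e^{-vN}$.

**Theorem 11.** *For every $\varepsilon\in(0,1]$, there is a constant $C$ such that every graph with $\Delta\ge C$ has a complete schedule of length at most $(1+\varepsilon)\Delta^2$ in which every coefficient has variance at most $C\sigma^2/\Delta$. Conversely, on a $\Delta$-regular triangle-free graph, every complete schedule of length $T$ leaves some coefficient with variance at least $2(\Delta-1)\sigma^2/T$.*

*Proof.* Use the blocks of Section 3.2 with $R=\lfloor(1+\varepsilon/2)\Delta\rfloor$. The length $(\Delta+1)R$ is at most $(1+\varepsilon)\Delta^2$ for large $\Delta$. Let all entries of all words be independent bits with mean $\varepsilon/8$. Implied constants may now depend on $\varepsilon$.

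By Hoeffding's inequality, $|I|\ge(1+\varepsilon/4)\Delta$ except with probability $e^{-\Omega(\Delta)}$. Condition on $I$, view $B_{k,c}$ as a real matrix, and pad it to $\Delta$ columns with further independent bits of the same mean. Tikhomirov's theorem applies to three times this matrix, with $\delta=1+\varepsilon/4$ and $\beta=\varepsilon/8$. Deleting columns or adding rows cannot decrease the smallest singular value. A union bound over the blocks shows that $A_k$ has smallest singular value $\Omega(\sqrt\Delta)$, except with probability $e^{-\Omega(\Delta)}$. The local lemma gives the first claim.

For the converse, consider a one in row $t$ of $A_k$. It determines an edge from the idle qubit $k$ to a covered qubit, and for fixed $t$ these edges are distinct. Hence, all design matrices together contain at most $Tn\Delta/2$ ones in $n\Delta(\Delta-1)$ columns. Some column $g$ of some $A_k$ therefore has at most $T/(2(\Delta-1))$ ones. The claim follows from $((A_k^\top A_k)^{-1})_{gg}\ge1/(A_k^\top A_k)_{gg}$. ∎

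### 4.2 Non-Additive Crosstalk

Coherent errors of different gates need not add up. In that case, $y_k(M)$ may be an arbitrary function of $M\cap E_k$. We can still measure the effect of each single gate $g\in E_k$ on $k$, provided that some experiment satisfies $M\cap F_k=\{g\}$. Unlike in a coloring, this experiment may depend on $k$. The following is the usual random argument for radio networks [8], applied to each block.

**Lemma 12.** *Every graph has a schedule of length $O(\Delta^2\ln\Delta)$ such that, for all $k$ and all $g\in E_k$, some experiment $M$ satisfies $M\cap F_k=\{g\}$.*

*Proof.* For bounded $\Delta$, use a coloring. Otherwise, take blocks of length $R=\lceil8e(\Delta+1)\ln\Delta\rceil$, with words made of independent bits of mean $1/(\Delta+1)$. At a given position, the word of $g$ is one and those of all other cells among $z_0,\dots,z_h$ are zero with probability at least $1/(e(\Delta+1))$. Thus, the pair $(g,k)$ fails with probability at most $\Delta^{-8}$. A union bound over $g\in E_k$ and the local lemma give the claim. ∎

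Hence, optimal colorings are too long by a factor $\Omega(\Delta/\ln\Delta)$ on projective planes even without additivity. On the graphs of Theorem 3, the factor is $\Omega(\Delta/\ln^2\Delta)$.

## 5 Conclusion

Our first result is that the cost of characterizing additive crosstalk is set by the number of gates around a single qubit, up to $O(\Delta\ln\Delta)$ experiments. The worst case is $\Delta^2+(1+o(1))\Delta\ln\Delta$, compared with order $\Delta^3$ for colorings. Colorings are optimal on the architectures of Ref. [3] because they meet the clique bound there. For grids and for the bivariate bicycle graphs of Ref. [4], this is explained by covers of complete bipartite graphs.

Our second result identifies fractional domination as the source of the lower-order term. The upper bound in Theorem 10 needs $n\le e^{\sqrt\Delta}$ because the dominating sets are sampled globally. We do not know whether a restriction on $n$ is necessary.

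Third, an arbitrarily small proportional surplus of experiments gives estimates of optimal order of precision. This assumes that the variance of a report does not grow with the number of driven gates, which should be tested on hardware. Moreover, the constants in our upper bounds are large, so the bounds do not certify a saving at the degrees of present chips. The seven-cycle shows that savings can occur at degree two, and computing $\tau$ for specific irregular chips is a natural next step.
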